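# Lifting Loss Correction To Manifolds: A Parity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels take finitely many values, weak supervision removes pseudolabel noise by applying the inverse of the noise matrix to the loss. We ask whether this correction exists when labels lie on a manifold and the loss is squared geodesic distance. The answer depends on a parity. Under the usual Gaussian label model, a corrected loss exists on hyperbolic space if and only if the dimension is odd. On a symmetric space of noncompact type, it exists for every isotropic noise of finite variance if and only if all root multiplicities are even. It is then obtained by inverting a finite matrix, and it preserves clean-label generalization with no symmetry assumption on the data.

Outside this class, the obstruction affects every estimator. Given $n$ labels corrupted by known Brownian noise, the minimax excess risk is $\Theta(1/n)$ for even multiplicities, $n^{-\Theta(1/\log\log n)}$ on all other spaces of noncompact type, and $e^{-\Theta(\sqrt{\log n})}$ on compact symmetric spaces. In particular, complex covariance matrices can be learned at the clean rate, while real ones admit no polynomial rate.

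## 1 Introduction

Weak supervision (WS) combines the votes of noisy labeling functions into one pseudolabel per training point [RSW+16, SLV+22]. Its generalization guarantees use a *noise-aware loss*, whose expectation on the pseudolabel equals the original loss on the true label [NDRT13, vRW18].

Vishwakarma, Roberts and Sala [VRS22] extend this approach to structured prediction. On a finite metric space they use the loss $\mathbf P^{-1}d^2$, where $\mathbf P$ is the noise matrix. On manifolds they leave the squared distance uncorrected and assume a symmetry about the population minimizer (their Assumption 8). Without such an assumption, curvature lets isotropic noise move the minimizer. This raises the question we study: **does the noise-aware loss lift from finite spaces to manifolds?**

It does on hyperbolic 3-space, and it does not on the hyperbolic plane. We explain this difference for all symmetric spaces of noncompact type and determine its statistical cost.

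Earlier work concerns different targets. Deconvolution on spheres [KK02] and on the hyperbolic plane [HKKM10] estimates the entire label density, at nonparametric rates. Chen [Che24] obtains parametric rates for the center of a radial distribution, which corresponds to a deterministic label. In Euclidean space, unbiased estimation and linear functionals under measurement error are well studied [Ste89, BC09], but the squared loss needs only a constant correction. Even multiplicities are familiar from Huygens' principle [ÓS92], and the cancellation of poles that we use comes from the theory of integrable operators [CV90]. To our knowledge, their role in learning from noisy labels is new.

**Contributions:**

- An exact, finite-dimensional loss correction on noncompact spaces with even multiplicities.
- A proof that the Gaussian model of [VRS22] has no correction on even-dimensional hyperbolic spaces.
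- An $O(n^{-1/4})$ generalization bound for the corrected end model, without symmetry of the data.
- Upper and lower bounds that separate three minimax regimes under Brownian noise.

## 2 Background and Problem Setup

### 2.1 Symmetric Label Spaces

Let $\mathcal M=G/K$ be a connected Riemannian symmetric space, either compact or of noncompact type. Here $G$ is the identity component of the isometry group, $K$ is the stabilizer of a point $o$, and $d$ is the distance.

A space of noncompact type has a maximal flat $\exp_o\mathfrak a$ and a finite set of linear forms $\alpha$ on $\mathfrak a$, called roots. Each root has a multiplicity $m_\alpha$. We call $\mathcal M$ **even** if it has noncompact type and every $m_\alpha$ is even.

| Label space | Multiplicity | Even? |
|---|---|---|
| Hyperbolic space $\mathbb H^q$, $q\ge2$ | $q-1$ | iff $q$ is odd |
| Real positive definite matrices | $1$ | no |
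| Complex positive definite matrices | $2$ | yes |
| Quaternionic positive definite matrices | $4$ | yes |

The matrices have size at least two and determinant one, and carry the affine-invariant metric.

Labels and predictions lie in a closed ball $\mathcal Y=B(o,r_0)$. For noncompact $\mathcal M$, the radius is arbitrary. For compact $\mathcal M$, we take it small enough that $4r_0$ is below the injectivity radius, $\mathcal Y$ is convex, and the functions $d^2(\cdot,y)$, $y\in\mathcal Y$, are uniformly strongly convex on $\mathcal Y$. A predictor $f:\mathcal X\to\mathcal Y$ has risk $R(f)=\mathbb E\,d^2(f(x),y)$, minimized by $f^*$.

A function is *radial* if it is $K$-invariant. A radial $F$ defines a function of two points by $F(go,y)=F(g^{-1}y)$. We regard $d^2$ as a radial function in this way.

### 2.2 Noisy Labels

Each example has one noisy label $\lambda\in\mathcal M$, independent of $x$ given $y$. The noise is *isotropic*: if $y=go$, then $\lambda=gv$, where $v$ has a fixed $K$-invariant law $\nu$. Moments of the noise refer to $d(y,\lambda)$. We write $TF(y)=\mathbb E[F(\lambda)\mid y]$. Three examples are:

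- **Gaussian noise**, with density proportional to $e^{-\theta d^2(y,\lambda)}$. This is one labeling function in the model of [SLV+22, VRS22].
- **Pseudolabel noise**, where $\lambda$ is a weighted Fréchet mean of votes from that model on a space of noncompact type. The votes may be correlated.
- **Brownian noise**, where $T=e^{t\Delta}$ and $\Delta$ is the Laplacian.

**Definition 1.** A *noise-aware loss* is a measurable function $\tilde d$ on $\mathcal Y\times\mathcal M$ such that $|\tilde d(z,\lambda)|\le Ce^{Cd(o,\lambda)}$ and
$$\mathbb E[\tilde d(z,\lambda)\mid y]=d^2(z,y)\qquad\text{for all }z,y\in\mathcal Y.$$

Constants $c,C>0$ may depend on $\mathcal M$, $r_0$ and $\nu$, and may change between occurrences. Our question becomes:

**On which spaces does a noise-aware loss exist, and how fast can one learn when it does not?**

## 3 Noise-Aware Losses

**Roadmap.** The operator $T$ is typically smoothing, so inverting it is ill-posed. However, we need its inverse on only one function. We show that on an even space, $d^2$ lies in a finite-dimensional space preserved by every isotropic noise of finite variance.

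*Example.* In $\mathbb H^3$, let $r=d(z,y)$. By the law of cosines, the mean of $F(d(z,\cdot))$ over the sphere of radius $s$ about $y$ is
$$M^sF(r)=\frac1{2\sinh r\sinh s}\int_{|r-s|}^{r+s}F(u)\sinh u\,du .$$
Let $b(r)=r\coth r-1$, an additive moment function of the kind studied in [Zeu92]. Integration gives
$$M^sb(r)=b(r)+b(s),\qquad M^s(r^2)=r^2+s^2+2b(r)b(s).$$
Put $\bar b=\mathbb E\,b(d(y,\lambda))$. Then
$$\tilde d(z,\lambda)=d^2(z,\lambda)-2\bar b\,b(d(z,\lambda))+2\bar b^2-\mathbb E\,d^2(y,\lambda)$$
is noise-aware. Only $\bar b$ affects predictions. Conditionally independent sources satisfy $\mathbb E\,b(d(\lambda_1,\lambda_2))=\bar b_1+\bar b_2$, so three of them determine it without clean labels.

The correction matters. Put masses $2/3$ and $1/3$ at positions $r$ and $-2r$ on a geodesic through $o$. The clean risk is minimized at $o$. The uncorrected noisy risk has derivative $\frac23\bar b\,(b'(2r)-2b'(r))$ there. This is nonzero for nontrivial noise and small $r>0$, since $b(r)=r^2/3-r^4/45+\cdots$.

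**Theorem 1 (Finite correction).** *Let $\mathcal M$ be even. There is a finite-dimensional space $\mathcal E\ni d^2$ of analytic radial functions, each of at most quadratic growth, with the following property. For every isotropic noise with finite second moment, $T$ preserves $\mathcal E$, and $\mathbf P=T|_{\mathcal E}$ has only positive eigenvalues. Hence $\tilde d=\mathbf P^{-1}d^2$ is a noise-aware loss.*

The formula is the same as for finite label spaces, and here invertibility is automatic. The next result shows that the parity condition is needed even for Gaussian noise.

**Theorem 2 (Gaussian label model).** *Let $q\ge2$ and $\theta>0$. Gaussian noise on $\mathbb H^q$ has a noise-aware loss if and only if $q$ is odd.*

## 4 Generalization Error

### 4.1 Prediction with the Corrected Loss

Let $\mathcal M$ be even. Let $\kappa$ be a positive definite kernel with $\kappa(x,x)\le1$, feature map $\kappa_x$ and Gram matrix $\mathbf K$. Given a fixed estimate $\mathbf Q$ of $\mathbf P$, define
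$$\tilde f(x)\in\arg\min_{z\in\mathcal Y}\sum_{i=1}^n w_i(x)\,(\mathbf Q^{-1}d^2)(z,\lambda_i),\qquad w(x)=(\mathbf K+\sqrt n\,\mathbf I)^{-1}\big(\kappa(x,x_i)\big)_{i\le n}.$$

Let $\mathcal H$ be an $L^2$ Sobolev space on $\mathcal Y$ of integer order above $1+\frac12\dim\mathcal M$. Its norm dominates the $C^1$ norm. We use the regularity condition behind the clean-label rates of [CRR16, RCMR18].

**Assumption 1.** There is a Hilbert–Schmidt operator $B$, with values in $\mathcal H$, such that $\mathbb E[d^2(\cdot,y)\mid x]=B\kappa_x$.

**Theorem 3 (Generalization).** *Suppose that $\mathcal M$ is even, the noise has finite fourth moment, and Assumption 1 holds. Fix a norm on $\mathcal E$. If $\|\mathbf Q-\mathbf P\|\le\frac12\|\mathbf P^{-1}\|^{-1}$, then*
$$\mathbb E\,R(\tilde f)\le R(f^*)+C(1+\|B\|_{HS})\,n^{-1/4}+C\|\mathbf Q-\mathbf P\|.$$

The second term has the clean-label order. The third is the cost of estimating the noise.

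### 4.2 Minimax Rates

To isolate the effect of geometry, we remove the features. For a distribution $\mu$ on $\mathcal Y$, let $R_\mu(z)=\int d^2(z,y)\,d\mu(y)$. Define
$$\mathfrak M_n=\inf_{\hat z}\sup_\mu\ \mathbb E\Big[R_\mu(\hat z)-\min_{\mathcal Y}R_\mu\Big],$$
where $\hat z\in\mathcal Y$ is computed from $n$ independent noisy labels and the known noise law.

**Theorem 4 (Three regimes).** *Under Brownian noise with any fixed $t>0$, the following hold for all large $n$.*

*(a) If $\mathcal M$ is even, then $c/n\le\mathfrak M_n\le C/n$.*

*(b) If $\mathcal M$ has noncompact type and is not even, then $n^{-C/\log\log n}\le\mathfrak M_n\le n^{-c/\log\log n}$.*

*(c) If $\mathcal M$ is compact, then $e^{-C\sqrt{\log n}}\le\mathfrak M_n\le e^{-c\sqrt{\log n}}$.*

*Part (a) holds for every isotropic noise with finite fourth moment. The upper bound in (b) holds for every isotropic noise.*

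**Corollary 1.** *For $\mathcal M$ of noncompact type, the following are equivalent:*

1. *$\mathcal M$ is even.*
2. *Every isotropic noise with finite second moment has a noise-aware loss.*
3. *Brownian noise has a noise-aware loss for some $t>0$.*
4. *For some $t>0$, Brownian noise permits a polynomial rate $\mathfrak M_n=O(n^{-c})$.*

**Implications and Limits.** The lower bounds hold however small the noise and the label ball are, and although the noise law is known. Part (b) also shows that Brownian noise is a worst case among isotropic laws, up to the constant in the exponent.

The lower bounds concern one noisy label per example. By data processing, they extend to any number of votes generated from one shared corrupted label. They do not cover several conditionally independent votes. For Gaussian noise in even dimension, Theorem 2 excludes an exact correction, but we do not determine the minimax rate.

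## 5 Conclusion

Among symmetric spaces of noncompact type, loss correction works for all isotropic noise of finite variance exactly when the root multiplicities are even. On those spaces it is a finite matrix inversion and retains clean-label rates. On the others, and on compact spaces, Brownian noise rules out every polynomial rate. Finding the constants in the exponents of Theorem 4 is left for future work.

# Appendix

Appendix A collects standard facts. Appendices B and C prove Theorems 1 and 2. Appendices D and E prove the upper and lower bounds on risk.

## A Notation and Standard Facts

Let $\mathcal M$ have noncompact type. We identify a radial function $F$ with $H\mapsto F(\exp_oH)$ on $\mathfrak a$, so that $d^2$ becomes $|H|^2$. Let $W$ be the Weyl group and $\rho=\frac12\sum_{\alpha>0}m_\alpha\alpha$. Define the mean operators
$$M^vF(go)=\int_KF(gkv)\,dk,\qquad v\in\mathcal M.$$
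Then $T=\int M^v\,d\nu(v)$, and a product of two mean operators is an average of mean operators. We use the following results from [Hel78, Ch. X], [Hel84, Chs. II and IV] and [GV88, Ch. 4].

**(F1)** On radial functions, $\Delta$ acts as the $W$-invariant operator
$$L=\Delta_{\mathfrak a}+\sum_{\alpha>0}m_\alpha\coth\alpha(H)\,\partial_\alpha ,$$
where $\partial_\alpha$ differentiates along the vector dual to $\alpha$. If $\alpha$ and $2\alpha$ are both roots, then $m_{2\alpha}$ is odd.

**(F2)** The algebra $\mathbb D$ of invariant differential operators is isomorphic, by $D\mapsto\gamma_D$, to the algebra of $W$-invariant polynomials on $\mathfrak a^*_{\mathbb C}$. On radial functions in the positive chamber, $D$ acts as $\gamma_D(\partial+\rho)+D'$. The coefficients of $D'$ are polynomials without constant term in $\coth\alpha-1$ and $1/\sinh\alpha$, $\alpha>0$.

**(F3)** The mean operators commute. Their continuous radial joint eigenfunctions, normalized to equal $1$ at $o$, are
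$$\varphi_\zeta(v)=\int_Ke^{(\zeta+\rho)(A(kv))}\,dk,\qquad\zeta\in\mathfrak a_{\mathbb C}^*.$$
The Iwasawa projection $A:\mathcal M\to\mathfrak a$ satisfies $|A(v)|\le d(o,v)$. Also, $M^v\varphi_\zeta=\varphi_\zeta(v)\varphi_\zeta$ and $D\varphi_\zeta=\gamma_D(\zeta)\varphi_\zeta$.

**(F4)** For real $\xi$, we have $|\varphi_{i\xi}|\le\varphi_0\le1$ and $\Delta\varphi_{i\xi}=-(|\xi|^2+|\rho|^2)\varphi_{i\xi}$. Every radial $F\in C_c^\infty$ satisfies $F=\int\hat F(\xi)\varphi_{i\xi}\,d\varpi(\xi)$. Here $\hat F(\xi)=\int F\varphi_{-i\xi}$, and $\varpi$ has a density of polynomial growth.

We also use that balls have at most exponential volume growth, and that Brownian noise satisfies $\mathbb P(d(y,\lambda)>s)\le Ce^{-cs^2}$.

## B Proof of the Finite Correction

Extend $u_k=L^k|H|^2$ meromorphically to $\mathfrak a_{\mathbb C}$. We have
$$u_1=2\dim\mathfrak a+2\sum_{\alpha>0}m_\alpha\,\alpha\coth\alpha. \tag{1}$$
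Since $\coth'=1-\coth^2$, each $u_k$ with $k\ge1$ is a polynomial of degree at most $2k-1$ in the functions $\coth\alpha$, with coefficients affine in $H$.

For $\alpha>0$ and $j\in\mathbb Z$, call $\Pi=\{\alpha=i\pi j\}$ a *wall* if no other $\sinh\beta$, $\beta>0$, vanishes identically on it. On an even space all these hyperplanes are walls, by (F1). Put $s=(\alpha-i\pi j)/|\alpha|$. Near a generic point of a wall,
$$L=\partial_s^2+\frac{m_\alpha}{s}\partial_s+\Delta_\Pi+Z,$$
where $Z$ is a holomorphic vector field. For $a$ independent of $s$, it follows that
$$L\big(as^{-\ell}+O(s^{1-\ell})\big)=\ell(\ell+1-m_\alpha)\,a\,s^{-\ell-2}+O(s^{-\ell-1}). \tag{2}$$
This is where parity enters. Starting from a simple pole, the orders run through $1,3,5,\dots$, and they meet the root $\ell=m_\alpha-1$ exactly when $m_\alpha$ is even.

For the rest of this section, $\mathcal M$ is even. Let $\mathcal R$ consist of the functions $\sum_{|\gamma|\le2}H^\gamma q_\gamma$, where each $q_\gamma$ is a polynomial in the functions $\coth\alpha$ and $1/\sinh\alpha$. Let $\mathcal R_0$ be the subspace with pole order at most $m_\alpha-1$ on every wall.

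**Lemma 1.** *The space $\mathcal R_0$ is finite-dimensional.*

*Proof.* Let $F\in\mathcal R_0$, and let $\Gamma$ be the lattice on which all roots take values in $2\pi i\mathbb Z$. Translation by $\Gamma$ preserves the pole bounds and fixes every $q_\gamma$. Second differences of $F$ along $\Gamma$ show that the $q_\gamma$ with $|\gamma|=2$ obey the pole bounds. Subtracting their terms and repeating gives the same conclusion for every $q_\gamma$.

Put $\delta=\prod_{\alpha>0}\sinh^{m_\alpha}\alpha$. Then $q_\gamma\delta$ is rational in the exponentials of the simple roots and has no poles on the complex torus. It is therefore a Laurent polynomial. Each $q_\gamma$ is bounded at infinity along every real ray on which no root vanishes. Hence all exponents of $q_\gamma\delta$ lie in the convex hull of the exponents of $\delta$: otherwise $q_\gamma$ would be unbounded in a generic separating direction. Only finitely many exponents are possible. ∎

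**Lemma 2.** *There is a nonzero polynomial $\Theta$ with $\Theta(\Delta)d^2=0$. Moreover, $\mathbb Dd^2\subset\mathcal R_0$.*

*Proof.* Reflection in the wall $\{\alpha=i\pi j\}$ is a Weyl reflection followed by a translation. The translation changes each root $\beta$ by $2\pi ij\langle\beta,\alpha\rangle/|\alpha|^2\in i\pi\mathbb Z$. Since $\coth$ has period $i\pi$, the reflection commutes with $L$.

Split $|H|^2$ into its even and odd parts under this reflection, and work near a generic point of the wall. The operator $L$ preserves even holomorphic functions, because their normal derivative vanishes on the wall.

It also preserves odd functions of pole order at most $m_\alpha-1$. Indeed, the order is odd. If it is at most $m_\alpha-3$, it increases by at most two. If it equals $m_\alpha-1$, the leading term in (2) vanishes, and the next term vanishes by oddness. Thus every $u_k$ lies in $\mathcal R_0$, and Lemma 1 gives $\Theta$.

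Now let $F=Dd^2$. By (F2), $F\in\mathcal R$ and $\Theta(L)F=0$. Suppose $F$ had a pole of order $\ell\ge m_\alpha$ on a wall. By (2), $L^jF$ would have order exactly $\ell+2j$ for every $j$, contradicting $\Theta(L)F=0$. ∎

**Proof of Theorem 1.** Let $\mathcal E$ be the real span of the functions $M^vd^2$. They have at most quadratic growth by the triangle inequality.

For a tangent vector $X$ and a point $y$, the function $s\mapsto M^{\exp_o(sX)}d^2(y)$ is analytic on $\mathbb R$. Its Taylor coefficients at zero are $D_jd^2(y)$, with $D_j\in\mathbb D$ independent of $y$. So any finite combination of point evaluations that annihilates $\mathbb Dd^2$ also annihilates $\mathcal E$. Since $\mathbb Dd^2$ is finite-dimensional, this gives $\mathcal E\subset\mathbb Dd^2$.

Products of mean operators are averages of mean operators, so every $M^v$ preserves $\mathcal E$. A finite second moment makes $\int M^vF\,d\nu(v)$ converge pointwise for $F\in\mathcal E$. Thus $T$ preserves $\mathcal E$ as well.

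Every complex eigenspace of $\mathbf P$ contains a joint eigenvector $F$ of the commuting operators $M^v$. As $M^vF(o)=F(v)$, we have $F(o)\ne0$. By (F3), we may take $F=\varphi_\zeta$, and the eigenvalue is $\int\varphi_\zeta\,d\nu$. It suffices to show that $\zeta$ is real, since then $\varphi_\zeta>0$.

Because $\varphi_\zeta\in\mathcal R$, it has an expansion $\sum_\mu p_\mu(H)e^{-\mu(H)}$ in the positive chamber. Here the $p_\mu$ are polynomials, and $\mu$ runs over nonnegative integer combinations of simple roots. Choose $\mu$ of least height with $p_\mu\ne0$. In $D\varphi_\zeta=\gamma_D(\zeta)\varphi_\zeta$, compare the top-degree parts of the coefficients of $e^{-\mu}$. By (F2), this gives $\gamma_D(\rho-\mu)=\gamma_D(\zeta)$ for all $D$. Invariant polynomials separate $W$-orbits, so $\zeta\in W(\rho-\mu)$ is real. ∎

## C Proof for the Gaussian Label Model

**Proof of Theorem 2.** Odd $q$ is covered by Theorem 1. Let $q$ be even, put $p(r)=e^{-\theta r^2}$, and suppose a noise-aware loss exists. Average $\tilde d(o,\cdot)$ over rotations and absorb the normalizing constant. This gives a radial $\ell$ of at most exponential growth with
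$$(\ell*p)(y):=\int\ell(v)\,p(d(v,y))\,dv=d^2(o,y),\qquad y\in\mathcal Y. \tag{3}$$
Convolution with $\ell$ is an integral of the spherical mean operators $M^s$. We transform (3) into an equation whose two sides have different smoothness.

*Step 1: a commuting operator.* Let $\mathsf k(r,u)=(\cosh r+\cosh u)^{1-q}$, which is Mehler's kernel when $q=2$. For the polar angle $\phi$ of a uniform point on $\mathbb S^{q-1}$, the normalization of the Poisson kernel gives
$$\mathbb E(a-a'\cos\phi)^{1-q}=(a^2-a'^2)^{(1-q)/2},\qquad a>|a'|.$$
Applying $M^s$ to either variable of $\mathsf k$ therefore produces the same function,
$$\big(\cosh^2r+\cosh^2s+\cosh^2u+2\cosh r\cosh s\cosh u-1\big)^{(1-q)/2}.$$
Since $M^s$ is self-adjoint, it commutes on rapidly decreasing radial functions with
$$\mathcal SF(r)=\int_0^\infty\mathsf k(r,u)F(u)\sinh^{q-1}u\,du.$$

*Step 2: inverting $\mathcal S$.* Let $F$ be $p$ or $r^2$. As a function of $x=\cosh r$, it is holomorphic off $(-\infty,-1]$. Its normalized jump across this cut is
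$$j_F(\cosh u)=\frac{F(u-i\pi)-F(u+i\pi)}{2\pi i}.$$
Explicitly, $j_{r^2}=-2u$ and $j_p=\pi^{-1}e^{\theta(\pi^2-u^2)}\sin(2\pi\theta u)$. Cauchy's formula gives
$$\partial_x^NF=\int_1^\infty j_F(a)\,\partial_x^N(x+a)^{-1}\,da$$
for $N\ge1$, and also for $N=0$ when $F=p$.

Let $J_F$ be the $(q-2)$-fold integral of $j_F$ from $1$, and put
$$F^\sharp(u)=(q-2)!\,J_F(\cosh u)/\sinh^{q-2}u.$$
The function $p$ decays faster than every power of $x$ in the cut plane. By Cauchy's theorem, all moments of $j_p$ vanish, as in Stieltjes' lognormal example. The integrals defining $J_p$ may therefore be taken from infinity. Thus $p^\sharp$ and its derivatives decay faster than every exponential. The function $(r^2)^\sharp$ grows at most linearly. Integrating by parts $q-2$ times gives
$$\partial_x^NF=\int_0^\infty\partial_x^N\mathsf k(r,u)\,F^\sharp(u)\sinh^{q-1}u\,du \tag{4}$$
for the same values of $N$. In particular, $p=\mathcal Sp^\sharp$.

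*Step 3: the transformed equation.* By Step 1, $M^sp=\mathcal SM^sp^\sharp$. Differentiate $N$ times in $x$ and integrate against $\ell$. For large $N$, the factor $(x+\cosh u)^{1-q-N}$ makes the integrals absolutely convergent. Fix $1<x<\cosh r_0$. Equations (3) and (4) give
$$\int_0^\infty\frac{(\ell*p^\sharp)(u)-(r^2)^\sharp(u)}{(x+\cosh u)^{q-1+N}}\sinh^{q-1}u\,du=0$$
for all large $N$. By Weierstrass approximation in the variable $(x+\cosh u)^{-1}$, we obtain $\ell*p^\sharp=(r^2)^\sharp$.

*Step 4: smoothness.* Since $j_F(\cosh u)$ is odd in $u$, the function $j_F(a)$ is $(a-1)^{1/2}$ times an analytic function near $1$. Hence $F^\sharp(u)$ is $u^{q-1}$ times an even analytic function near zero. For $F=r^2$, the latter does not vanish at zero.

As a function on $\mathbb H^q$, $p^\sharp$ is therefore $C^{q-2}$, with derivatives of order $q-1$ that are bounded and continuous away from $o$. Dominated convergence gives $\ell*p^\sharp\in C^{q-1}$. Along a geodesic through $o$, however, $(r^2)^\sharp$ is $|u|^{q-1}$ times a nonvanishing analytic function. This is not $C^{q-1}$, because $q-1$ is odd. ∎

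## D Proofs of the Upper Bounds

### D.1 Even Spaces

For $F\in\mathcal E$, the function $F(\cdot,\lambda)$ is a linear combination of averages of squared distances. It is therefore annihilated by the elliptic operator $\Theta(\Delta)$. Interior elliptic estimates and quadratic growth give
$$\|F(\cdot,\lambda)\|_{\mathcal H}\le C\|F\|\,(1+d(o,\lambda))^2. \tag{5}$$

**Proof of Theorem 3.** We follow the standard ridge regression argument, as in [CRR16]. Write
$$\Phi_i=(\mathbf Q^{-1}d^2)(\cdot,\lambda_i)=B\kappa_{x_i}+e_i+\varepsilon_i,$$
where $e_i=\mathbb E[((\mathbf P\mathbf Q^{-1}-\mathbf I)d^2)(\cdot,y_i)\mid x_i]$. Then $\|e_i\|_{\mathcal H}\le C\|\mathbf Q-\mathbf P\|$. Given the features, the $\varepsilon_i$ are independent and centered. By (5), they have bounded second moments.

The excess risk is at most $C\,\mathbb E_x\|\sum_iw_i(x)\Phi_i-B\kappa_x\|_{\mathcal H}$. Let $\Sigma=\mathbb E\,\kappa_x\otimes\kappa_x$, and let $\hat\Sigma$ be its empirical version. Put $\eta=n^{-1/2}$ and $\tau=\|\Sigma-\hat\Sigma\|$, so that $\mathbb E\tau\le\eta$. If $S$ denotes evaluation at the sample points, then
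$$S^*S=n\hat\Sigma,\qquad w(x)=n^{-1}S(\hat\Sigma+\eta)^{-1}\kappa_x.$$
Using $\Sigma\preceq\hat\Sigma+\tau$, we get $|w(x)|^2\le1/(n\eta)$ and $\mathbb E_x\,ww^\top\preceq n^{-1}(1+\tau/\eta)\mathbf I$. The three parts of the error consequently satisfy
$$\mathbb E_x\|\eta B(\hat\Sigma+\eta)^{-1}\kappa_x\|^2\le\|B\|_{HS}^2(\eta+\tau),$$
$$\mathbb E_x\Big\|\sum_iw_ie_i\Big\|^2\le(1+\tau/\eta)\max_i\|e_i\|^2,\qquad\mathbb E\Big\|\sum_iw_i\varepsilon_i\Big\|^2\le\frac C{n\eta}.$$
Take expectations and square roots. ∎

**Upper bound in Theorem 4(a).** Let $\hat z$ minimize $\hat R=\frac1n\sum_i\tilde d(\cdot,\lambda_i)$, and let $z^*$ minimize $R_\mu$. Strong convexity gives
$$d^2(\hat z,z^*)\le R_\mu(\hat z)-R_\mu(z^*)\le C\|\hat R-R_\mu\|_{\mathcal H}\,d(\hat z,z^*).$$
The excess risk is thus at most $C\|\hat R-R_\mu\|_{\mathcal H}^2$. By (5), its expectation is at most $C/n$. ∎

### D.2 The Remaining Spaces

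We use Ehrenpreis' cutoff functions, in normal coordinates at $o$.

**Lemma 3.** *Let $U'\Subset U$ be balls about $o$, with radii below the injectivity radius. There are smooth radial cutoffs $0\le\chi_k\le1$, equal to $1$ on $U'$ and supported in $U$, with the following property. Every bounded complex neighborhood $\Omega$ of $\overline U$ contains a neighborhood $\Omega'$ of $\overline U$ such that*
$$\sup_{\Omega'}|\Delta^kF|+\sup_U|\Delta^k(\chi_kF)|\le(Ck)^{2k}\sup_\Omega|F|$$
*for all $k\ge1$ and all holomorphic $F$ on $\Omega$. The constant does not depend on $k$ or $F$.*

*Proof.* The coefficients of $\Delta$ are analytic. Apply Cauchy's estimate $k$ times, shrinking the domain by $c/k$ each time. This bounds the first term.

Write $\Delta^k=\sum_{|\gamma|\le2k}a_\gamma\partial^\gamma$. Applying the first bound to $(x-x_0)^\gamma/\gamma!$ at $x_0$ gives $|a_\gamma|\le(Ck)^{2k}C^{|\gamma|}/\gamma!$.

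Construct $\chi_k$ by convolving the indicator of an intermediate ball with $2k$ radial mollifiers of width $c/k$. Then $|\partial^\gamma\chi_k|\le(Ck)^{|\gamma|}$ for $|\gamma|\le2k$. Cauchy's estimate and Leibniz' rule give $|\partial^\gamma(\chi_kF)|\le(Ck)^{|\gamma|}\sup_\Omega|F|$. Finally, $\sum_\gamma(Ck)^{|\gamma|}/\gamma!\le e^{Ck}$. ∎

**Upper bounds in Theorem 4(b) and (c).** Suppose a bounded radial function $\psi$ satisfies $|T\psi-d^2|\le\epsilon$ on $B(o,2r_0)$. Minimize its empirical loss over a $1/n$-net of $\mathcal Y$. Hoeffding's inequality gives
$$\mathfrak M_n\le2\epsilon+C/n+C\|\psi\|_\infty\sqrt{(\log n)/n}. \tag{6}$$
Let $F=\chi_kd^2$, with $U'=B(o,2r_0)$ and $U=B(o,3r_0)$. By Lemma 3, the $L^1$ and $L^2$ norms of $\Delta^kF$ are at most $(C_1k)^{2k}$. Put $\Lambda=eC_1k$, with $k$ large.

*(b)* By (F4), $|\hat F(\xi)|\le\min\{C,(C_1k/|\xi|)^{2k}\}$. Discarding the frequencies $|\xi|>\Lambda$ therefore changes $F$ by at most $Ce^{-k}$.

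The multiplier of $T$ on $\varphi_{i\xi}$ is $\hat\nu(\xi)=\int\varphi_{i\xi}\,d\nu$. It is continuous and positive at zero, so $|\hat\nu(\xi)|\ge c_0$ whenever $|\xi|\le c_0$, for some $c_0>0$. We extrapolate from these low frequencies.

For $|\xi|\le\Lambda$ and $v\in B(o,2r_0)$, the $N$th derivative of $\tau\mapsto\varphi_{i\tau\xi}(v)$ is bounded by $(2r_0\Lambda)^N$, by (F3). Interpolate at $N$ equally spaced points $\tau_j\in[0,c_0/\Lambda]$, and let $l_j$ be the Lagrange weights at $\tau=1$. For a suitable $N=O(k)$,
$$\Big|\varphi_{i\xi}(v)-\sum_jl_j\varphi_{i\tau_j\xi}(v)\Big|\le\frac{(2r_0\Lambda)^N}{N!}\le e^{-2k},\qquad|l_j|\le(N\Lambda/c_0)^N.$$
Define
$$\psi=\operatorname{Re}\int_{|\xi|\le\Lambda}\hat F(\xi)\sum_jl_j\frac{\varphi_{i\tau_j\xi}}{\hat\nu(\tau_j\xi)}\,d\varpi(\xi).$$
Then $\epsilon\le Ce^{-k}$ and $\|\psi\|_\infty\le e^{Ck\log k}$. Take $k=\lfloor c\log n/\log\log n\rfloor$ in (6).

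*(c)* Let $F_\Lambda$ be the projection of $F$ onto eigenvalues of $-\Delta$ at most $\Lambda^2$. Sobolev embedding gives
$$\|F-F_\Lambda\|_\infty\le C\Lambda^C(C_1k/\Lambda)^{2k}\le Ce^{-k}.$$
The function $\psi=e^{-t\Delta}F_\Lambda$ satisfies $T\psi=F_\Lambda$ and $\|\psi\|_\infty\le e^{Ck^2}$. Take $k=\lfloor c\sqrt{\log n}\rfloor$ in (6). ∎

## E Proofs of the Lower Bounds

For Theorem 4(a), put masses $\frac12\pm\frac1{4\sqrt n}$ on two fixed labels, and then exchange the masses. The two minimizers are at distance at least $c/\sqrt n$. The total variation distance between the samples is bounded away from one, even with clean labels. Le Cam's lemma and strong convexity give $\mathfrak M_n\ge c/n$.

For the other parts, we construct label distributions that the noise makes nearly identical, in the spirit of moment matching [LNS99]. Fix a nonzero $V\in T_o\mathcal M$, and put
$$h(y)=\frac{d}{ds}\Big|_{s=0}d^2(\exp_o(sV),y).$$

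**Lemma 4.** *Let $\sigma$ be a signed measure on $\mathcal Y$ with total mass zero, variation norm $\|\sigma\|\le1$, and $\|e^{t\Delta}\sigma\|_1\le1/n$. Then $\mathfrak M_n\ge c\delta^4$, where $\delta=|\int h\,d\sigma|$.*

*Proof.* Let $\iota$ be the geodesic symmetry at $o$. Define probability measures
$$\mu_0=\tfrac12(|\sigma|+\iota_*|\sigma|)+(1-\|\sigma\|)\delta_o,\qquad\mu_1=\mu_0+\sigma/2.$$
By symmetry and strong convexity, $R_{\mu_0}(z)-R_{\mu_0}(o)\ge c\,d^2(z,o)$. The derivative of $R_{\mu_1}$ along $V$ at $o$ has absolute value $\delta/2$. Its second derivatives are bounded, so $\min R_{\mu_1}\le R_{\mu_1}(o)-c\delta^2$.

Since $R_{\mu_1}$ is Lipschitz, no point has excess risk below a small multiple of $\delta^4$ under both measures. The two noisy samples have total variation distance at most $1/4$. Le Cam's lemma completes the proof. ∎

The next inequality is a variant of the Turán–Tijdeman estimates [Tij71].

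**Lemma 5.** *Fix a nondegenerate compact real interval $I$ and $\tau_0\in\mathbb C$. If an entire function $E$ satisfies $\prod_{j=1}^N(\partial-\omega_j)E=0$ with all $|\omega_j|\le N$, then $|E(\tau_0)|\le C^N\sup_I|E|$.*

*Proof.* Let $m(a)=\max_{|\tau|\le a}|E|$. Newton interpolation of $\omega\mapsto e^{\tau\omega}$ gives
$$E(\tau)=\sum_{l=0}^{N-1}c_l(\tau)\Big(\prod_{j\le l}(\partial-\omega_j)E\Big)(0),$$
where the divided differences satisfy $|c_l(\tau)|\le|\tau|^le^{N|\tau|}/l!$. By Cauchy's estimate, the second factor is at most $(2N)^lm(1)$ in absolute value. Hence $m(a)\le e^{3Na}m(1)$.

Choose $a\ge1$ so that the disc of radius $a$ contains $I$ and $\tau_0$. The two-constants theorem, on the disc of radius $2a$ slit along $I$, gives
$$m(a)\le(\sup_I|E|)^\vartheta\,m(2a)^{1-\vartheta}$$
for a fixed $\vartheta\in(0,1)$. Substitute $m(2a)\le e^{6Na}m(a)$ and rearrange. ∎

**Lemma 6.** *Let $\mathcal M$ have noncompact type and an odd multiplicity. For a suitable $V$ and all $k\ge1$,*
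$$\sup_{B(o,r_0/2)}|\Delta^kh|\ge(ck)^{2k}.$$

*Proof.* By (F1), there is a positive root $\alpha$ such that $m=m_\alpha$ is odd and $2\alpha$ is not a root. Then $\Pi=\{\alpha=i\pi\}$ is a wall. By (1) and (2), the leading term of $u_k$ there is
$$\frac{2\pi im}{|\alpha|}\prod_{j=1}^{k-1}(2j-1)(2j-m)\;s^{1-2k}.$$
Since $m$ is odd, $|2j-m|\ge j/m$. The coefficient therefore has absolute value at least $(ck)^{2k}$.

Choose $V\in\mathfrak a$ on which every root is an integer and $\alpha(V)\ne0$. Choose $H_1\in\ker\alpha$ with $|H_1|<r_0/4$, such that $\beta(H_1)\ne0$ for all roots $\beta$ not proportional to $\alpha$. The line $H(\tau)=H_1+\tau V$ meets $\Pi$ at $\tau_0=i\pi/\alpha(V)$. No other $\sinh\beta$, $\beta>0$, vanishes at that point.

Translations of the flat extend to isometries, so $\Delta^kh(\exp_oH)=-\partial_Vu_k(H)$. Along our line, this function has a pole of order $2k$ at $\tau_0$. Define
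$$E(\tau)=\partial_Vu_k(H(\tau))\prod_{\beta>0}\sinh^{2k}\beta(H(\tau)).$$
The leading coefficient above gives $|E(\tau_0)|\ge(ck)^{2k}$. By the degree bound following (1),
$$E(\tau)=\sum_{j\in\mathbb Z,\ |j|\le Ck}(a_j+b_j\tau)e^{j\tau}.$$
Apply Lemma 5 with $N=O(k)$, on a real interval where $|H(\tau)|\le r_0/2$. On that interval the product of hyperbolic sines is at most $C^k$, which proves the claim. ∎

**Lower bound in Theorem 4(b).** Put $h_k=\Delta^kh$. Use Lemma 3 with $U'=B(o,3r_0/4)$ and $U=B(o,r_0)$. It gives $|h_k|\le(Ck)^{2k}$ on a fixed complex neighborhood of $\mathcal Y$, and hence a bound of the same form on its gradient in $\mathcal Y$. By Lemma 6, $|h_k|\ge(ck)^{2k}$ on some ball of radius $c^k$ inside $U'$. Therefore
$$\int\chi_kh_k^2\ge(ck)^{4k}.$$

Let $\sigma$ have density $(C_2k)^{-4k}\Delta^k(\chi_kh_k)$. It has total mass zero. A second application of Lemma 3 gives $\|\sigma\|\le1$ if $C_2$ is large. Integration by parts gives $\int h\,d\sigma\ge c^k$.

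By the spectral theorem, $\Delta^ke^{t\Delta}$ has norm at most $(k/t)^k$ on $L^2$. Thus $\|e^{t\Delta}\sigma\|_2\le(C/k)^k$. Use Cauchy–Schwarz inside $B(o,k)$, whose volume is at most $e^{Ck}$, and the Brownian tail bound outside it. For large $k$,
$$\|e^{t\Delta}\sigma\|_1\le e^{Ck}(C/k)^k+Ce^{-ck^2}\le(C'/k)^k.$$
With $k=\lceil2\log n/\log\log n\rceil$, this is at most $1/n$ for large $n$. Lemma 4 gives $\mathfrak M_n\ge c^k\ge n^{-C/\log\log n}$. ∎

**Lower bound in Theorem 4(c).** The maximal flats of $\mathcal M$ are tori, so there is a closed unit-speed geodesic $\gamma$ with $\gamma(0)=o$. Let $\ell$ be its period and $V=\gamma'(0)$. Then $h(\gamma(s))=-2s$ on $I=[-r_0,r_0]$.

If $P$ is a trigonometric polynomial of period $\ell$ and degree at most $k$, then $E(s)=s-P(s)$ satisfies $E(\ell)-E(0)=\ell$. Lemma 5, applied at $0$ and $\ell$, gives $\sup_I|E|\ge c^k$. By Hahn–Banach, there is a signed measure $\sigma$ of norm one on $\gamma(I)$ that annihilates every such $P$ and has $|\int h\,d\sigma|\ge c^k$.

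The geodesic is an orbit of a Killing field $X$. On the eigenspace of $-\Delta$ with eigenvalue $a^2$, this field acts as a skew-adjoint operator of norm at most $a\sup|X|$. Such eigenfunctions therefore restrict to trigonometric polynomials of degree at most $Ca$ on $\gamma$. So $\sigma$ annihilates all eigenspaces with eigenvalue at most $ck^2$, including the constants. Consequently,
$$\|e^{t\Delta}\sigma\|_1\le Ce^{-ctk^2/2}\|e^{t\Delta/2}\sigma\|_2\le Ce^{-c'k^2}.$$
Take $k=\lceil C\sqrt{\log n}\rceil$ in Lemma 4. ∎

**Proof of Corollary 1.** Theorem 1 gives (1)⇒(2), and (2)⇒(3) is immediate. Under Brownian noise, a noise-aware loss has uniformly bounded variance. Minimizing its empirical mean over an $\epsilon$-net gives expected excess risk at most $C\epsilon+C\epsilon^{-\dim\mathcal M/2}n^{-1/2}$. This proves (3)⇒(4). Finally, Theorem 4(b) gives (4)⇒(1). ∎
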